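# The Action Law: Exact Gradient Descent and the Central Flow on the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The central flow is the standard model of gradient descent on the Edge of Stability, but for general losses it has only been derived formally. We determine how it relates to exact, noiseless gradient descent on losses $g+\varepsilon h$. Here $g$ has a curved manifold of minima of any dimension and codimension, and one Hessian eigenvalue reaches $2/\eta$.

Our main theorem shows that the iterates oscillate around the central flow and that the area $I$ enclosed by one oscillation obeys a linear law, $\dot I=-\Gamma I$. The rate $\Gamma$ is explicit: it is a positive multiple of the product-stability of $g$, plus two corrections. For analytic losses the law holds uniformly from oscillations of size $\sqrt\varepsilon$ to loss spikes whose size does not depend on $\varepsilon$.

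We also determine when the central flow is the limit of a run that reaches the edge by progressive sharpening and then moves along it. It is the limit for almost every smooth $h$, outside a negligible set of $\varepsilon$. It is never the limit when $g$ and $h$ are analytic.

## 1 Introduction

Gradient descent (GD) with learning rate $\eta$ is linearly unstable wherever the sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$. Neural network training nevertheless raises the sharpness to this value and then continues, with oscillations, on the *Edge of Stability* (EoS) (Cohen et al., 2021).

One explanation is local. Gan (2026a) shows that a sign condition on third and fourth derivatives, *product-stability*, makes GD on $l(xy)$ converge from just above the threshold. In that setting nothing raises the sharpness again, and progressive sharpening is left open.

A second explanation includes sharpening. It says that GD follows the *central flow*, which is gradient flow constrained to sharpness at most $2/\eta$ (Damian et al., 2023; Cohen et al., 2025). Berthier (2026) proposed that this becomes exact for losses $g+\varepsilon h$ as $\varepsilon\to0$, and that the energy of the oscillations then satisfies a slow equation. His derivation is formal, and he presents both statements as conjectures.

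We treat this regime rigorously when the critical eigenvalue is simple. Our contributions are the following.

- We prove the *action law* $\dot I=-\Gamma I$ over $\Theta(1/\varepsilon)$ steps, with an error bound uniform in the amplitude (Theorem 4.3). For runs started on the edge, it gives convergence to the central flow at the exact rate $\sqrt\varepsilon$, together with a closed slow equation for the energy.
- We compute $\Gamma$ in terms of product-stability. Its sign decides whether GD stays near a constrained minimizer forever or, for analytic losses, is thrown out of a fixed neighborhood (Corollary 4.5).
- For analytic losses, we show that a run entering from the stable region never converges to the central flow. For runs started near the edge, we compute the heights of the recurring spikes that occur instead (Theorems 5.1 and 5.2).
- For almost every smooth loss, we show that the same deterministic algorithm does converge to the central flow, at rate $\sqrt\varepsilon\log(1/\varepsilon)$ (Theorem 5.3).

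## 2 Related Work

**Product-stability.** The scalar quantity appears in Chen & Bruna (2023). Gan (2026a) uses it to prove convergence, and adopts a multivariate version from Mulayoff & Stich (2026). Gan (2026b) and MacDonald & Vidal (2026) study GD near manifolds of minima through bifurcation theory and normal forms. These results concern $\varepsilon=0$.

**Central flows.** The oscillator in Section 4.2 and its conserved energy are due to Damian et al. (2023), who also prove a coupling with constrained GD under assumptions along the trajectory. Lyu et al. (2022) use a similar energy to derive a limiting flow for scale-invariant losses with weight decay. Regis & Chewi (2026) and Marion (2026) propose continuous models that retain the oscillation.

The closest rigorous result is by Triggiano (2026). It derives the central flow for discrete GD on a structured class of losses with a fixed unstable direction. We allow that direction to rotate, and we determine how the energy evolves. Our setting, and the prediction that a slow energy equation exists, come from Berthier (2026).

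**Delayed bifurcations.** Analytic slow–fast systems lose stability late, and this delay is fragile without analyticity (Neishtadt, 1987). For maps, see Baesens (1991) and Neishtadt et al. (1996); for optimizers, see Itin (2026). Theorem 5.1 adapts this classical mechanism, and Lemma A.1 uses the iteration method of Neishtadt (1984). Our main theorem concerns the many oscillations that follow the first delay.

## 3 Preliminaries

Fix $\eta>0$ and $g,h\in C^\infty(\mathbb R^d)$. We study
$$\theta_{t+1}=\theta_t-\eta\nabla(g+\varepsilon h)(\theta_t)$$
as $\varepsilon\to0$, and call $\tau=\varepsilon t$ the slow time.

**Assumption 3.1.** There is an embedded submanifold $M$ on which $g=0$ and $\nabla g=0$. For $x\in M$, the Hessian $H(x)=\nabla^2g(x)$ is positive definite on the normal space.

We call the loss *analytic* if $g$ and $h$ are real analytic. Let $\pi$ be the nearest-point projection onto $M$, and $\nabla_M$ the gradient along $M$. Let $\lambda(x)$ be the top eigenvalue of $H(x)$, with unit eigenvector $v(x)$. Put $a=-\eta\nabla_Mh$.

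The *edge* is the set $\{x\in M:\lambda(x)=2/\eta\}$. An edge point is *regular* if $\lambda$ is simple there and $\langle\nabla_M\lambda,a\rangle>0$. The second condition is progressive sharpening. Near regular points, define
$$b=-\frac\eta2\nabla_M\lambda,\qquad \sigma=-\frac{2\langle\nabla_M\lambda,\nabla_Mh\rangle}{|\nabla_M\lambda|^2}>0,\qquad Y=a+\sigma b,$$
$$\mu=1-\eta\lambda,\qquad z=\log|\mu|,\qquad \omega=\langle\nabla_Mz,a\rangle^{1/2}.$$
The field $Y$ is the projection of $a$ onto the level sets of $\lambda$. Hence
$$\langle\nabla_Mz,b\rangle=-\omega^2/\sigma,\qquad\text{and on the edge}\quad \omega^2=\tfrac12\eta^2\sigma|\nabla_M\lambda|^2. \tag{1}$$

The *central flow* solves $\dot X=a(X)$ while $\lambda(X)<2/\eta$, and $\dot X=Y(X)$ once it is on the edge. A central trajectory is *regular* if every edge point it visits is regular.

## 4 The Action Law on the Edge of Stability

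**Definition 4.1.** At a regular edge point, the *product-stability* (Gan, 2026a) is
$$\alpha_g=3\big\langle\nabla^3g[v,v],\,H^\dagger\nabla^3g[v,v]\big\rangle-\nabla^4g[v,v,v,v],$$
where $H^\dagger$ is the pseudoinverse. The *damping rate* is
$$\Gamma=\frac{\eta\sigma}{3}\Big(\alpha_g-3\eta|\nabla_M\lambda|^2\Big)-\frac\eta2\langle\nabla_M\lambda,\nabla_M\sigma\rangle .$$

**Intuition.** Positive product-stability acts as friction. The term $-3\eta|\nabla_M\lambda|^2$ comes from discrete time, which adds energy to an oscillator as the explicit Euler method does. The last term measures how the balance between sharpening and self-stabilization changes across the edge.

### 4.1 Normal Form

A superscript $+$ denotes the next iterate. In the following coordinates, $x\in M$ is the position along the valley, $u\in\mathbb R$ is the oscillating mode, and $w$ collects the stable modes.

**Lemma 4.2.** Every compact regular central trajectory on the edge has a neighborhood $U\subset M$ with the following property. Let $\delta=\varepsilon^n$ for any fixed $n$, or $\delta=e^{-c/\varepsilon}$ for a suitable $c>0$ if the loss is analytic. For small $\varepsilon$ there are coordinates $(x,u,w)$ on a fixed tube around $U$ in which
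$$\begin{aligned}
x^+&=x+\varepsilon a+u^2b+O(N^2+\mathcal R),\\
u^+&=\mu u+\varepsilon c_1u+c_3u^3+O(u^2N+\mathcal R),\\
w^+&=Bw+O(|u|N+\mathcal R).
\end{aligned}\tag{2}$$
Here $N=\varepsilon+u^2$ and $\mathcal R=(\varepsilon+|u|+|w|)|w|+\delta$. The coefficients are functions of $x$, bounded with their derivatives uniformly in $\varepsilon$, and $\|B\|\le1-2\gamma$ for some $\gamma>0$. The function $c_3$ is independent of $\varepsilon$ and $n$, and equals $\eta\alpha_g/6$ on the edge.

With $y=\theta-\pi(\theta)$, we have $x=\pi(\theta)+O(|u|N)$. Up to $O(\varepsilon+|y|^2)$, the coordinates $u$ and $w$ are the components of $y$ along and orthogonal to $v$.

### 4.2 The Action Law

Define
$$\zeta=\frac{z(x)}{\sqrt\varepsilon\,\omega(x)},\qquad s=\log\frac{u^2}{\varepsilon\sigma(x)},\qquad V(s)=e^s-1-s,\qquad E=\zeta^2+V(s).$$
To leading order, one GD step advances the oscillator $\dot\zeta=1-e^s$, $\dot s=2\zeta$ by time $\sqrt\varepsilon\,\omega$. This oscillator conserves the *energy* $E$. Let $J(E)$ be the area of $\{\zeta^2+V(s)\le E\}$, and define the *action*
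$$I=\varepsilon^{3/2}\,\omega(x)\,J(E).$$

**Theorem 4.3 (Action law).** Fix $T,K>0$ and a compact set $U_0\subset U$. There are $C,A_*,\varepsilon_0>0$ and $n$ such that the following holds for $\varepsilon\le\varepsilon_0$. Let $X:[0,T]\to U_0$ be a central trajectory on the edge, and put $A=\sqrt{\varepsilon(1+E_0)}$. Suppose that
$$u_0\ne0,\qquad |w_0|\le K|u_0|,\qquad |x_0-X(0)|\le KA,$$
and that one of the following holds:

1. $E_0\le K\log(1/\varepsilon)$, with $\delta=\varepsilon^n$;
2. the loss is analytic and $A\le A_*$, with $\delta=e^{-c/\varepsilon}$.

Then
$$A/C\le\max_{t\le T/\varepsilon}|\theta_t-X(\varepsilon t)|\le CA,$$
and for every $t\le T/\varepsilon$,
$$\Big|\,I_t-I_0\exp\Big(-\int_0^{\varepsilon t}\Gamma(X(\tau))\,d\tau\Big)\Big|\le CA^4. \tag{3}$$

When $E_0\ge1$ we have $I_0\asymp A^3$, so the relative error in (3) is $O(A)$. The hypotheses on the GD orbit concern only its initial point, and $\Gamma$ may have either sign.

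**Corollary 4.4.** Suppose $|\theta_0-X(0)|\le K\sqrt\varepsilon$ and $|\langle\theta_0-X(0),v\rangle|\ge\sqrt\varepsilon/K$. Then, uniformly for $t\le T/\varepsilon$, we have $|\theta_t-X(\varepsilon t)|=\Theta(\sqrt\varepsilon)$ and
$$J(E_t)=J(E_0)\,\frac{\omega(X(0))}{\omega(X(\varepsilon t))}\exp\Big(-\int_0^{\varepsilon t}\Gamma(X)\,d\tau\Big)+O(\sqrt\varepsilon).$$

### 4.3 Long-Time Behavior

**Corollary 4.5.** Let $x_*$ be a regular edge point and a nondegenerate local minimizer of $h$ on the edge. Initialize as in Corollary 4.4 with $X\equiv x_*$, and let $\varepsilon$ be small.

1. If $\Gamma(x_*)>0$, then $\sup_{t\ge0}|\theta_t-x_*|=O(\sqrt\varepsilon)$ and $\limsup_{t\to\infty}E_t=O(\sqrt\varepsilon)$.
2. If $\Gamma(x_*)<0$, the loss is analytic and $E_0\ge1/K$, then GD leaves a fixed neighborhood of $x_*$ within $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps. The neighborhood does not depend on $\varepsilon$.

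In both cases $x_*$ is a stable equilibrium of the central flow, so that flow cannot distinguish them.

### 4.4 Outline of the Proof

We expand the one-step change of $E$ one order beyond its conservation. Three explicit corrections to $E$ remove every term but one, leaving $-2\varepsilon G(x)\zeta^2$ for a computable function $G$. Over one revolution, $2\zeta^2$ averages to $J(E)/J'(E)$. This is why the equation for $J(E)$ is linear.

The difficulty is uniformity. When $E\asymp1/\varepsilon$, a revolution consists of a short spike and a long stretch in which $u$ is exponentially small. We use an exponentially accurate slow manifold and an angle variable whose relative errors are uniform over both parts. The details are in Appendix A.

## 5 Training Dynamics

We now start below the threshold and let progressive sharpening carry GD to the edge. The proofs are in Appendix B.

### 5.1 Analytic Losses

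**Theorem 5.1.** Let the loss be analytic. Let $\dot\xi=a(\xi)$, with $\lambda(\xi)<2/\eta$ on $[0,\tau_*)$ and $\lambda(\xi(\tau_*))=2/\eta$ for some $\tau_*>0$. There is $\tau_1>\tau_*$ such that, whenever $\theta_0\to\xi(0)$ as $\varepsilon\to0$,
$$\max_{t\le\tau_1/\varepsilon}|\theta_t-\xi(\varepsilon t)|\to0 .$$
In particular, if $\xi(\tau_*)$ is regular, GD does not converge to the central flow along any sequence $\varepsilon\to0$.

Berthier (2026) assumes that the limit stays in the stable set, and notes that artificial examples violate this. Theorem 5.1 shows that every analytic loss violates it at a regular entry. For runs started near the edge, the action law describes what happens afterwards.

**Theorem 5.2.** Let the loss be analytic, and let $X:[0,T]\to M$ be a regular central trajectory on the edge. Let $\xi_0\in M$ satisfy $z(\xi_0)=-\beta<0$ and $|\xi_0-X(0)|\le K\beta$. Start at $\theta_0=\xi_0+y_0$, where $y_0$ is normal to $M$, $|y_0|\to0$, $|y_0|/\varepsilon\to\infty$, and $|\langle y_0,v\rangle|\ge|y_0|/K$. Put
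$$\bar z(\tau)=\beta\Big(\frac{\omega(X(\tau))}{\omega(X(0))}\Big)^{2/3}\exp\Big(-\frac13\int_0^\tau\Gamma(X)\Big).$$
Take $\beta$ small, and then $\varepsilon$ small. On every window $\varepsilon t\in[\tau,\tau+C\beta]\subset[0,T]$, the maximum and minimum of $\eta\lambda(\pi\theta_t)-2$ are $\pm\bar z(\tau)(1+O(\beta))$, and
$$\max_t g(\theta_t)=\frac{2\,\bar z(\tau)^2}{\eta^3|\nabla_M\lambda(X(\tau))|^2}\,(1+O(\beta)).$$
The constants are independent of $\beta$ and $\varepsilon$.

### 5.2 Typical Smooth Losses

Fix $g$, $T$, and $\theta_0\in M$ with $\lambda(\theta_0)<2/\eta$. Let $\mathcal O\subset C^\infty(\mathbb R^d)$ be the open set of $h$ whose central trajectory from $\theta_0$ is regular on $[0,T]$, reaches the edge before time $T$, and is not stationary there.

**Theorem 5.3.** There is a random function $W$, with compactly supported law in $C^\infty(\mathbb R^d)$, such that for every $h$ the following holds almost surely. If $h+W\in\mathcal O$, with central trajectory $X$, then GD on $g+\varepsilon(h+W)$ satisfies
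$$\max_{t\le T/\varepsilon}|\theta_t-X(\varepsilon t)|\le C\sqrt\varepsilon\log(1/\varepsilon)$$
for all small $\varepsilon$ outside an exceptional set. Here $C$ is independent of $\varepsilon$, and the exceptional set meets $(0,r)$ in measure $O(r^n)$ for every $n$.

Thus the conclusion holds for almost every $h\in\mathcal O$ in the sense of prevalence (Hunt et al., 1992). The function $W$ is drawn once and does not depend on $\varepsilon$ or $t$, so the algorithm is deterministic.

### 5.3 Summary

- *Started on the edge*, with an oscillation of size $\sqrt\varepsilon$, GD follows the central flow for every smooth loss.
- *Started below the edge on a typical smooth loss*, GD follows the central flow. Fine features of the loss excite the unstable mode soon after the crossing.
- *Started below the edge on an analytic loss*, GD overshoots. If it started close to the edge, it then spikes repeatedly, with heights governed by $\Gamma$.

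## 6 Discussion

### 6.1 Losses of the Form $l(xy)$

We add a sharpening force to the model of Gan (2026a). Let a smooth $l$ have a minimum at $m$, with $l(m)=0$ and $l''(m)>0$. Write $\alpha_l=3(l''')^2-l^{(4)}l''$, with all derivatives taken at $m$.

**Lemma 6.1.** Let $g(\theta)=l(\theta^1\theta^2)$ and $h(\theta)=-|\theta|^2/2$ for $\theta=(\theta^1,\theta^2)$. Suppose $q:=2/(\eta l'')>2|m|$. Then the edge points are regular, and
$$\Gamma=\frac{\eta}{3l''}\Big[\frac{q^2\alpha_l}{l''}+24(ml'''-l'')+\frac{192\,m^2l''}{q^2}\Big].$$

For small $\eta$, the sign of $\Gamma$ is the sign of $\alpha_l$ whenever $\alpha_l\ne0$. Product-stable losses, including cross entropy with soft labels, therefore stay stable under permanent sharpening.

The squared loss $l(r)=(r-1)^2/2$ has $\alpha_l=0$, so product-stability does not decide it. The lemma gives $\Gamma=-8\eta+16\eta^3$, which is negative for $\eta<1/\sqrt2$.

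### 6.2 A Minimal Valley

For Berthier's example $g=\frac12(y+\kappa x)x^2$, $h=-x-y$, we have $\sigma=2$, $|\nabla_M\lambda|=1$ and $\alpha_g=27\eta\kappa^2/2$. Hence $\Gamma=\eta^2(9\kappa^2-2)$. For $0<\kappa^2<2/9$ the oscillations grow even though $\alpha_g>0$. So product-stability alone does not guarantee damping.

## 7 Conclusion

With one eigenvalue at the threshold, exact GD near the edge has two slow variables: a point that moves by the central flow, and an action that evolves at rate $-\Gamma$. The central flow is accurate when the action is small.

We do not treat several eigenvalues at the threshold, except in the first statement of Theorem 5.1. For analytic losses started far below the edge, we prove the overshoot but do not describe the large spike that follows. All statements concern exact arithmetic, and rounding errors larger than $e^{-c/\varepsilon}$ can shorten the delay.

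## A Proofs

### A.1 Preliminaries

Write $\Delta f=f^+-f$ and $\partial_Yf=\langle\nabla_Mf,Y\rangle$. Every neighborhood is taken relatively compact in a larger one where the same formulas hold.

A nonconstant trajectory of $a$ or $Y$ is an embedded arc, because $h$ strictly decreases along it. It therefore has a flow-box chart, and parallel transport gives an orthonormal normal frame over that chart. For a constant trajectory we use a local chart and frame. Near regular edge points we take $v$ as the first frame vector. For analytic losses, $M$ is analytic by the implicit function theorem, and these choices can be made analytic.

In the resulting tubular coordinates, GD reads
$$x^+=x+R_1(x,y,\varepsilon),\qquad y^+=\Lambda(x)y+R_2(x,y,\varepsilon).$$
Here $\Lambda=\mathrm{Id}-\eta H$ on the normal space, and $R_1,R_2=O(\varepsilon+|y|^2)$. The matrix $\mathrm{Id}-\Lambda$ is invertible, and $R_1(x,0,\varepsilon)=\varepsilon a+O(\varepsilon^2)$. At $\varepsilon=0$, the quadratic parts of $R_1$ and $R_2$ are the tangential and normal parts of $-\frac\eta2\nabla^3g[y,y]$.

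**Lemma A.1.** Let $\delta$ be as in Lemma 4.2. For small $\varepsilon$ there is a function $\varphi(x)$, which is $O(\varepsilon)$ with all its derivatives, such that $y=\varphi(x)$ implies $|y^+-\varphi(x^+)|\le\delta$.

*Proof.* Put $\varphi_0=0$ and $\varphi_{j+1}=\mathcal T\varphi_j$, where
$$\mathcal T\varphi(x)=(\mathrm{Id}-\Lambda)^{-1}\big[R_2(x,\varphi(x),\varepsilon)+\varphi(x)-\varphi\big(x+R_1(x,\varphi(x),\varepsilon)\big)\big].$$
On the graph of $\varphi_j$, the defect $y^+-\varphi_j(x^+)$ equals $(\mathrm{Id}-\Lambda)(\varphi_{j+1}-\varphi_j)$.

In the smooth case, $\mathcal T$ preserves the property of being $O(\varepsilon)$ in every $C^r$. For such functions,
$$\|\mathcal T\varphi-\mathcal T\psi\|_{C^r}\le C_r\varepsilon\|\varphi-\psi\|_{C^{r+1}}$$
on a slightly smaller domain. So $\varphi_n$ has defect $O(\varepsilon^{n+1})$.

In the analytic case, let $\Omega_j$ be the complex neighborhood of the chart domain with radius $r_0-jL\varepsilon$. Suppose $\varphi,\psi$ are holomorphic and bounded by $L'\varepsilon$ on $\Omega_j$. For $|y|\le L'\varepsilon$ and small $\varepsilon$, we have $|R_i|\le C\varepsilon$ with $C$ independent of $L'$, and $\partial_yR_i=O(\varepsilon)$.

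For $L\ge2C$, Cauchy's estimate bounds the derivative of a holomorphic $f$ by $2\sup_{\Omega_j}|f|/(L\varepsilon)$ at points within $C\varepsilon$ of $\Omega_{j+1}$. Hence, on $\Omega_{j+1}$,
$$|\mathcal T\varphi|\le C'\varepsilon(1+L'/L),\qquad |\mathcal T\varphi-\mathcal T\psi|\le\big(C'/L+O(\varepsilon)\big)\sup_{\Omega_j}|\varphi-\psi|,$$
with $C'$ independent of $L$ and $L'$. Take $L'=2C'$ and $L\ge4C'$. The bound $L'\varepsilon$ is then preserved, and successive differences are halved. After $\lfloor r_0/(2L\varepsilon)\rfloor$ iterations, the defect is at most $e^{-c/\varepsilon}$. The domain still has radius at least $r_0/2$, so Cauchy's estimate bounds all derivatives by $O(\varepsilon)$. ∎

From now on we replace $y$ by $y-\varphi(x)$. The resulting map is within $O(\varepsilon)$ of the $\varepsilon=0$ map in every $C^r$, and
$$x^+=x+\varepsilon a+O(\varepsilon^2+|y|^2),\qquad |y^+|\le\big(\|\Lambda(x)\|+C\varepsilon+C|y|\big)|y|+\delta. \tag{4}$$

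### A.2 Proof of Lemma 4.2

In our frame, $\Lambda=\operatorname{diag}(\mu,B)$. On the edge, $\mu=-1$, $\|B\|<1$, and $\mu^2-\Lambda=\eta H$ is invertible. Choose $U$ so that the last two properties persist, and define $(u,w)$ by
$$y=(u,w)+u^2k(x),\qquad (\mu^2-\Lambda)k=-\tfrac\eta2\big(\nabla^3g[v,v]\big)^{\rm normal}.$$
This cancels the $u^2$ term in the equations for $u$ and $w$, up to $O(\varepsilon u^2)$. Apart from $Bw$, every term containing $w$ is $O(\mathcal R)$, and so is the defect. Taylor expansion gives the last two lines of (2), with $c_3$ taken from the $\varepsilon=0$ map.

The tangential part of $\nabla^3g[v,v]$ is $\nabla_M\lambda$. So, for some smooth functions $n_1,n_3$,
$$x^+=x+\varepsilon a+u^2b+\varepsilon u\,n_1(x)+u^3n_3(x)+O(N^2+\mathcal R).$$
Replace $x$ by $x-\varepsilon u\,n_1/(\mu-1)-u^3n_3/(\mu^3-1)$. This removes the two odd terms. It moves $x$ by $O(|u|N)$, which changes the other terms only within the errors stated in (2).

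To compute $c_3$, set $\varepsilon=0$ and $w=0$, so that $\theta=x+uv+u^2k$ before the last substitution. Both $x^+-x$ and $v(x^+)-v(x)$ are $O(u^2)$, and their components along $v(x)$ are $O(u^4)$. The first normal coordinate of $\theta^+$ is therefore $\langle\theta^+-x,v(x)\rangle+O(u^4)$. It also equals $u^++\langle k,v\rangle(u^+)^2+O(u^4)$, and $(u^+)^2$ has no cubic term. Comparing cubic terms gives
$$c_3=-\eta\nabla^3g[v,v,k]-\tfrac\eta6\nabla^4g[v,v,v,v].$$
On the edge, $k=-\frac12H^\dagger\nabla^3g[v,v]$, so $c_3=\eta\alpha_g/6$. ∎

### A.3 Tracking and Energy

Let $A\ge\sqrt\varepsilon$. Call an orbit segment $0\le t<t_*\le T/\varepsilon$ *confined* if $x_t\in U$ and $|z_t|+|u_t|\le C_0A$ on it. Then $N_t\le CA^2$. Constants in this subsection may depend on $C_0,K,T$, and $A$ is small in terms of them. Conclusions about the state hold up to and including time $t_*$. Put
$$Z=z/\omega=\sqrt\varepsilon\,\zeta,\qquad D=u^2/\sigma-\varepsilon=\varepsilon(e^s-1),\qquad \chi_t=A^2+(1-\gamma)^t .$$
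Thus $Z=O(A)$ and $D=O(N)$.

**Lemma A.2.** Suppose a confined segment satisfies
$$\Delta x=\varepsilon Y+\sigma Db+O(N\chi). \tag{5}$$
Then $\sum N_t\le C$ and $\sum N_t\chi_t\le CA^2$. The point $\hat x=x+\sigma zb/\omega^2$ satisfies
$$\Delta\hat x=\varepsilon Y(x)+O(N(A+\chi)). \tag{6}$$
If $\dot X=Y(X)$ in $U_0$ and $|x_0-X(0)|\le KA$, then $|x_t-X(\varepsilon t)|\le CA$. The same statements hold with $\chi$ replaced throughout by $A^2$.

*Proof.* By (1) and (5),
$$\Delta z=-\omega^2D+O(N\chi)=\varepsilon\omega^2-\omega^2u^2/\sigma+O(N\chi). \tag{7}$$
Summing gives $\sum N\le C+C\sum N\chi$. Also $\sum N\chi\le A^2\sum N+CA^2$. For small $A$, these inequalities give both sum bounds.

Equations (5) and (7) give (6), since the terms in $D$ cancel. The errors in (6) sum to $O(A)$, and $\hat x-x=O(A)$. Gronwall's inequality gives the tracking bound. ∎

**Lemma A.3.** Suppose a confined segment has $|w_0|\le K|u_0|$ and $\delta\le\varepsilon^3|u_t|$ throughout. Then $|w_t|\le C\chi_t|u_t|$, equation (5) holds, and
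$$\varepsilon E_t=\varepsilon E_0-2\varepsilon\sum_{j<t}G(x_j)Z_j^2+O(A^3). \tag{8}$$
Here $G$ is a smooth function, independent of $\varepsilon$, that equals $\Gamma+\partial_Y\log\omega$ on the edge.

*Proof.* Let $r=|w|/|u|$. While $r\le K+1$, equation (2) gives $|u^+|=|u|(1+O(A))$ and $r^+\le(1-\gamma)r+CA^2$. By induction, $r_t\le K(1-\gamma)^t+CA^2$. Substituting in (2) gives (5) and
$$\Delta\log|u|=z+(\varepsilon c_1+c_3u^2)/\mu+O(A\chi).$$
Together with (5) and (7), this yields
$$\begin{aligned}
\Delta Z&=-\omega D+Z(\varepsilon k_0+k_1D)+O(N\chi),\\
\Delta s&=2\omega Z+\varepsilon k_2+k_3D+O(A\chi),\\
\Delta D&=2\omega Z(D+\varepsilon)+O(N\chi).
\end{aligned}\tag{9}$$
The functions $k_i(x)$ are bounded with their derivatives. We need the values of only two:
$$k_0=-\partial_Y\log\omega,\qquad k_3=2\sigma c_3/\mu-\partial_b\sigma .$$

Since $\varepsilon E=Z^2+\varepsilon V(s)$, Taylor expansion and (9) give
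$$\begin{aligned}
\Delta(\varepsilon E)&=2Z\Delta Z+(\Delta Z)^2+D\Delta s+\tfrac12(D+\varepsilon)(\Delta s)^2+O(NA^3)\\
&=2\varepsilon(k_0+\omega^2)Z^2+2(k_1+\omega^2)Z^2D+\varepsilon k_2D+(\omega^2+k_3)D^2+O(AN\chi).
\end{aligned}$$
For any bounded Lipschitz function $f(x)$, equation (9) and $\Delta f=O(N)$ also give
$$\begin{aligned}
\Delta(f\varepsilon Z)&=-f\omega\,\varepsilon D+O(AN\chi),\\
\Delta(fZ^3)&=-3f\omega Z^2D+O(AN\chi),\\
\Delta(fZD)&=f\omega\,(2\varepsilon Z^2+2Z^2D-D^2)+O(AN\chi).
\end{aligned}$$
The three differenced quantities are $O(A^3)$, and $\sum AN\chi=O(A^3)$ by Lemma A.2. In a sum over time we may therefore discard the terms in $\varepsilon D$ and $Z^2D$, and replace $D^2$ by $2\varepsilon Z^2$, at total cost $O(A^3)$. This proves (8) with $G=-(k_0+2\omega^2+k_3)$.

On the edge, $\mu=-1$ and $c_3=\eta\alpha_g/6$. By (1),
$$G=\partial_Y\log\omega-\eta^2\sigma|\nabla_M\lambda|^2+\tfrac{\eta\sigma}3\alpha_g+\partial_b\sigma=\partial_Y\log\omega+\Gamma.\qquad∎$$

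### A.4 Uniform Averaging

Put $p=\operatorname{sgn}(s)\sqrt{V(s)}$, so that $E=\zeta^2+p^2$. The inverse $s=S(p)$ is a smooth increasing diffeomorphism of $\mathbb R$. For $p\ne0$,
$$S'=\frac{2p}{e^s-1},\qquad \frac{S''}{S'}=\frac1p-\frac{e^sS'}{e^s-1}.$$
As $p\to-\infty$ we have $s\sim-p^2$ and $S'\sim2|p|$. As $p\to+\infty$ we have $e^s\sim p^2$ and $S'\sim2/p$. Consequently,
$$\frac1{S'}+(1+e^s)S'\le C(1+|p|),\qquad \Big|\frac{S''}{S'}\Big|\le\frac C{1+|p|}. \tag{10}$$

Computing the area first as $\oint\zeta\,ds$, and then in polar coordinates for $(\zeta,p)$, gives
$$J(R^2)=\int_0^{2\pi}R^2\cos^2\vartheta\;S'(R\sin\vartheta)\,d\vartheta,\qquad J'(R^2)=\frac12\int_0^{2\pi}S'(R\sin\vartheta)\,d\vartheta. \tag{11}$$
Hence $J'(E)\asymp\sqrt{1+E}$, and $J(E)\sim\frac43E^{3/2}$ as $E\to\infty$.

Let $F=J/J'$. By (11), $0\le F(E)\le2E$. By (10) and (11), $E|J''|\le CJ'$. Therefore $F'=1-FJ''/J'$ is bounded, and $F$ is Lipschitz on $[0,\infty)$.

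**Lemma A.4.** Assume the hypotheses of Lemma A.3, and let $X$ be as in Lemma A.2. Put $\bar R=A/\sqrt\varepsilon$, and suppose $E_t\le C\bar R^2$ on the segment. Then, for $t\le t_*$,
$$\varepsilon\sum_{j<t}G(X(\varepsilon j))\big(2\zeta_j^2-F(E_j)\big)=O(A\bar R^2).$$

*Proof.* Each summand is $O(\bar R^2)$, so any $O(A/\varepsilon)$ steps may be discarded. Discard the first $C\log(1/A)$ steps, after which $\chi\le2A^2$. Then (9) gives
$$\Delta\zeta=-\sqrt\varepsilon\,\omega(e^s-1)+O\big(A\sqrt\varepsilon(1+e^s)\big),\qquad \Delta s=2\sqrt\varepsilon\,\omega\zeta+O(A\sqrt\varepsilon\bar R).$$
By (10), $\log S'$ is a Lipschitz function of $s$. So $S'$ changes by a factor $1+O(A)$ within one step. Set $\Xi=\zeta+ip$ and $\nu=2\sqrt\varepsilon\,\omega/S'(p)$. Using (10) again, we obtain
$$\Delta\Xi=\nu\big(i\,\Xi+O(A\bar R)\big),\qquad c\,\varepsilon/A\le\nu\le CA. \tag{12}$$

Divide time into consecutive blocks. Let $R=|\Xi|$ at the start of a block, and let $C_1$ be a large constant. If $R<C_1A\bar R$, the block is a single step, and its summand is $O(A^2\bar R^2)$.

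Otherwise put $\kappa=A\bar R/R$, so that $cA\le\kappa\le1/C_1$. End the block when $\vartheta=\arg\Xi$ has advanced by at least $2\pi$. While $|\Xi|\ge R/2$, equation (12) gives
$$\Delta\vartheta=\nu(1+O(\kappa)),\qquad \Delta\log|\Xi|=O(\kappa\nu).$$
Thus $|\Xi|=R(1+O(\kappa))$ throughout the block, and the block has between $c/A$ and $CA/\varepsilon$ steps. By Lemma A.2, $\omega(x_j)$ and $G(X(\varepsilon j))$ vary by $O(A)$ on it.

For $\vartheta\in[\vartheta_j,\vartheta_{j+1}]$, we have
$$|R\sin\vartheta-p_j|\le C\kappa|p_j|+CR\nu_j\le C\kappa(1+|p_j|).$$
So (10) gives
$$\int_{\vartheta_j}^{\vartheta_{j+1}}S'(R\sin\vartheta)\,d\vartheta=2\sqrt\varepsilon\,\omega\,(1+O(\kappa)).$$
In other words, all steps of the block have the same mass under $S'(R\sin\vartheta)\,d\vartheta$, up to a factor $1+O(\kappa)$. On each step, $\zeta_j^2=R^2\cos^2\vartheta+O(\kappa R^2)$. The excess over $2\pi$ is at most one step, which is a fraction $O(A)$ of the block.

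By (11), the block average of $2\zeta_j^2$ is therefore $F(R^2)+O(\kappa R^2)$. Also $F(E_j)=F(R^2)+O(\kappa R^2)$. Since $\kappa R^2=O(A\bar R^2)$, the average summand on every complete block is $O(A\bar R^2)$. We sum over these blocks and discard the last, incomplete one. ∎

### A.5 Proof of Theorem 4.3

Here $\bar R^2=1+E_0$. Let $L=2\exp(2T\sup_U|G|)$. Stop at the first time $t_*$ when $x_t\notin U$ or $1+E_t>L\bar R^2$, or at $\lfloor T/\varepsilon\rfloor$ if that comes first.

Since $e^s\le2V(s)+C$, the segment before $t_*$ is confined. Since $s\ge-1-E$, it satisfies
$$|u_t|\ge c\sqrt\varepsilon\,e^{-L\bar R^2/2}.$$
Hence $\delta\le\varepsilon^3|u_t|$, provided that $n$ is large in case 1 and $A_*$ is small in case 2. Lemmas A.2–A.4 now apply. For $t\le t_*$, they give $|\theta_t-X(\varepsilon t)|\le CA$ and
$$E_t=E_0-\varepsilon\sum_{j<t}G(X(\varepsilon j))F(E_j)+O(A\bar R^2).$$

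Let $\bar E$ solve $d\bar E/d\tau=-G(X)F(\bar E)$ with $\bar E(0)=E_0$. As $F$ is Lipschitz, Gronwall's inequality gives
$$E_t=\bar E(\varepsilon t)+O(A\bar R^2). \tag{13}$$
As $F(E)\le2E$, we have $1+\bar E\le L\bar R^2/2$. So for small $A$ neither stopping condition can occur, and the estimates hold for all $t\le T/\varepsilon$.

The identities $F=J/J'$ and $G=\Gamma+\partial_Y\log\omega$ give
$$\frac d{d\tau}\big[\omega(X)J(\bar E)\big]=-\Gamma(X)\,\omega(X)J(\bar E).$$
By (13) and $J'=O(\bar R)$, we have $\omega(x_t)J(E_t)=\omega(X)J(\bar E)+O(A\bar R^3)$. Multiplying by $\varepsilon^{3/2}$ proves (3).

It remains to bound the distance from below. If $E_0\le1$, then $|u_0|\ge cA$. If $E_0>1$, then $E_t\asymp\bar R^2$ by (13), so the first block in Lemma A.4 is a full revolution. During it $|z|$ reaches $cA$, whereas $z(X)=0$. ∎

### A.6 Proofs of the Corollaries

*Corollary 4.4.* Lemma 4.2 gives $|u_0|\asymp\sqrt\varepsilon$ and $|w_0|+|x_0-X(0)|=O(\sqrt\varepsilon)$. Thus $E_0=O(1)$, and case 1 of Theorem 4.3 applies. Since $E_t$ stays bounded, $|u_t|\asymp\sqrt\varepsilon$ at every step. ∎

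*Corollary 4.5.* Take a small ball around $x_*$ in the edge that the central flow maps into itself, and on which $\Gamma$ stays away from zero. Choose $T$ so that the flow halves distances to $x_*$ in this ball, and $|\int_0^T\Gamma|\ge\log4$.

Apply Theorem 4.3 on consecutive intervals of $\lfloor T/\varepsilon\rfloor$ steps. Each time, start $X$ at the edge point nearest to the current $x$. That point is within $C|z|\le CA$ of $x$, and Lemma A.3 gives $|w|\le|u|$ at each restart. So one value of $K$ serves for all intervals.

At the $i$-th restart, let $d_i$ be the distance from $X(0)$ to $x_*$, and let $A_i,I_i$ be the amplitude and action. Then
$$d_{i+1}\le d_i/2+CA_i,\qquad A_i^3\asymp I_i+\varepsilon^{3/2}.$$

If $\Gamma>0$, then $I_{i+1}\le I_i/3+CA_i(I_i+\varepsilon^{3/2})$. By induction $A_i,d_i=O(\sqrt\varepsilon)$, and $\limsup I_i=O(\varepsilon^2)$. Equation (3) extends this to intermediate times, and $J(E)\ge cE$ gives part 1.

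If $\Gamma<0$, then $I_0\ge c\varepsilon^{3/2}$. While $A_i$ is below a small constant $A'$,
$$I_{i+1}\ge3I_i-CA_i(I_i+\varepsilon^{3/2})\ge2I_i .$$
After $O(\log(1/\varepsilon))$ intervals, $A'\le A_i\le CA'\le A_*$. During the next revolution $|z|$ reaches $cA'$, which proves part 2. ∎

## B Analysis of Training Dynamics

### B.1 Proof of Theorem 5.1

Use (4) along $\xi$, with $\delta=e^{-c/\varepsilon}$, and define
$$\Phi(\tau)=\int_0^\tau\log\max\{\|\Lambda(\xi)\|,\tfrac12\}.$$
Its derivative is Lipschitz, and is negative on $[0,\tau_*)$. So there are $\tau_1>\tau_*$ and $\gamma_0>0$ such that
$$\Phi(\tau)\le-2\gamma_0\tau,\qquad \Phi(\tau)-\Phi(\tau')\le c/2\qquad(0\le\tau'\le\tau\le\tau_1).$$

While $|x_t-\xi(\varepsilon t)|+|y_t|\le r$, the factor multiplying $|y_t|$ in (4) is at most $\exp(\Phi'(\varepsilon t)+C(r+\varepsilon))$. For a small fixed $r$, iteration gives
$$|y_t|\le C|y_0|e^{-\gamma_0t}+C\varepsilon^{-1}e^{-c/(4\varepsilon)}.$$
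Thus $\sum|y_t|^2\to0$. By (4) and Gronwall's inequality, $x_t-\xi(\varepsilon t)\to0$ uniformly. So the bound $r$ is not reached before time $\tau_1/\varepsilon$.

At a regular crossing, $\lambda(\xi)>2/\eta$ just after $\tau_*$, while the central flow stays on the edge. This proves the last claim. ∎

### B.2 Proof of Theorem 5.2

Lemma 4.2 gives $|u_0|\asymp|y_0|$, $|w_0|\le C|u_0|$, and $\varepsilon E_0=\beta^2/\omega(\xi_0)^2+o(1)$. So $A\asymp\beta$, and case 2 of Theorem 4.3 applies. Since $E_t\asymp\beta^2/\varepsilon\to\infty$,
$$I_t=\tfrac43\,\omega(x_t)(\varepsilon E_t)^{3/2}(1+o(1)).$$
Equation (3) now gives $\omega(x_t)\sqrt{\varepsilon E_t}=\bar z(\varepsilon t)(1+O(\beta))$.

Every window of slow length $C\beta$ contains a full revolution from Lemma A.4, with angular steps $O(\beta)$. On the window, the extremes of $\zeta$ are therefore $\pm\sqrt E(1+O(\beta))$. The maximum of $V(s)$, and hence of $e^s$, is $E(1+O(\beta))$.

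It follows that the extremes of $z$ are $\pm\bar z(1+O(\beta))$, and that the maximum of $u^2$ is $\sigma\bar z^2\omega^{-2}(1+O(\beta))$. By Lemmas 4.2 and A.3, and since $u_0\to0$,
$$\eta\lambda(\pi\theta_t)-2=z_t+O(\beta^2),\qquad g(\theta_t)=u_t^2/\eta+O(\beta^3)+o(1).$$
Substituting (1) completes the proof. ∎

### B.3 Proof of Theorem 5.3

**The random function.** Let $\psi$ be smooth, equal to $1$ on $[-1,1]^d$, and supported in $[-2,2]^d$. Let the vectors $\rho_{j,k}$ be independent and uniform in the unit ball of $\mathbb R^d$. Define
$$W=\sum_{j\ge1}W_j,\qquad W_j(\theta)=2^{-j^2}\sum_{k\in\mathbb Z^d}\langle\rho_{j,k},2^j\theta-k\rangle\,\psi(2^j\theta-k).$$
Every derivative of $W$ has a deterministic bound, so its law has compact support.

Fix $h$. Cover $\mathcal O$ by countably many open sets on each of which the charts and nondegeneracy constants can be chosen uniformly. It suffices to work on the event that $h+W$ lies in one such set $\mathcal V$.

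Put $\ell=\log(1/\varepsilon)$, $A=\sqrt\varepsilon\,\ell$, and $n_0=\lceil20\ell/\sqrt\varepsilon\rceil$. Choose $j$ with $\varepsilon^2/2<2^{-j}\le\varepsilon^2$. Build the coordinates of Lemma 4.2 for $h+W-W_j$, with $n=12$. Every derivative of $W_j$ is smaller than any power of $\varepsilon$. So GD for $h+W$ satisfies (2) and (4) with $\delta=\varepsilon^{11}$, in coordinates that do not depend on $W_j$.

**Step 1: long delays are improbable.** Say that a *stall* starts at time $t$ if both of the following hold:

- $x_i\in U$, $z_i\ge A$, and $|u_i|,|w_i|\le\varepsilon^6$ for $t\le i\le t+n_0$;
- $|\theta_i-\theta_t|\ge\varepsilon^{3/2}$ for every $i\le t+n_0$ with $i\ne t$.

We claim that this has probability at most $Ce^{-\ell^2}$.

Let $\mathcal F_k$ be the event that the orbit computed without the bump $(j,k)$ avoids the support of that bump before time $t$, and lies in $2^{-j}(k+[-\frac12,\frac12)^d)$ at time $t$. This event is independent of $\rho_{j,k}$. On it, that orbit is the true orbit through time $t$. So the events $\mathcal F_k$ are disjoint, and a stall implies one of them.

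Condition on $\mathcal F_k$ and on all coefficients except $\rho=\rho_{j,k}$. Suppose two values $\rho,\tilde\rho$, whose difference is parallel to $v(x_t)$, both produce a stall. Let $e_i$ be the difference of their orbits. Then $e_{t+1}$ is parallel to $v(x_t)$, and
$$\varepsilon\ge|e_{t+1}|=\eta\varepsilon2^{j-j^2}|\rho-\tilde\rho|\ge e^{-7\ell^2}|\rho-\tilde\rho|.$$
Neither orbit meets the bump again during the stall. So while $|e_i|\le\varepsilon$,
$$e_{i+1}=\big(\mathrm{Id}-\eta H(x_i)+O(\varepsilon)\big)e_i,\qquad v(x_{i+1})=v(x_i)+O(\varepsilon).$$

The matrix $\mathrm{Id}-\eta H(x_i)$ stretches $v$ by at least $1+A$, and has norm at most $1$ on $v^\perp$. Since $A/\varepsilon\to\infty$, the cone $|\langle e,v\rangle|\ge|e|/\sqrt2$ is preserved. Within it, $|\langle e,v\rangle|$ grows by a factor of at least $1+A/2$ per step.

Both orbits stay within $O(\varepsilon^6)$ of the graph of $\varphi$, whose slope is $O(\varepsilon)$. So $|e_i|\le C\varepsilon$ implies $|\langle e_i,v\rangle|\le C\varepsilon|e_i|+C\varepsilon^6$. Inside the cone, this forces $|e_i|\le C\varepsilon^6$. By induction, $|e_i|\le\varepsilon$ throughout the stall.

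As $(1+A/2)^{n_0-1}\ge e^{9\ell^2}$, we conclude that $|\rho-\tilde\rho|\le e^{-\ell^2}$. Fubini's theorem along lines parallel to $v(x_t)$, followed by a sum over $k$, proves the claim.

Outside an event of probability $C\varepsilon^{-1}e^{-\ell^2}$, no stall starts at any $t\le T/\varepsilon$. Steps 2 and 3 assume this and are deterministic.

**Step 2: approaching the edge.** Let $\tau_*$ be the entry time of $X$, and put $t_1=\lfloor(\tau_*-A)/\varepsilon\rfloor$. Regularity gives $\|\Lambda(X(\tau))\|\le1-c(\tau_*-\tau)$ for $\tau\le\tau_*$.

For $t\le t_1$, and while $\theta_t-X(\varepsilon t)=O(\sqrt\varepsilon)$, the factor in (4) is at most $1-\frac c2(\tau_*-\varepsilon t)$. Hence
$$|y_t|\le|y_0|e^{-c't}+C\delta/A .$$
Gronwall's inequality then preserves $\theta_t-X(\varepsilon t)=O(\sqrt\varepsilon)$. We apply this argument first in the chart of the incoming arc, up to a fixed slow time shortly before $\tau_*$, and then again in the chart $U$. At time $t_1$ it gives $|u|,|w|\le\varepsilon^{10}$, $z<0$, and $x=X(\tau_*)+O(A)$. All iterates up to $t_1$ have $\lambda(\pi\theta_t)<2/\eta$.

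**Step 3: on the edge.** From time $t_1$, follow the orbit for as long as it is confined, with $C_0$ to be chosen.

Put $\bar u=\max(|u|,\varepsilon^6)$. For a large constant $C'$, the bound $|w|\le C'N\bar u$ holds at $t_1$ and is preserved. Indeed, under this bound (2) gives
$$|u^+-\mu u|\le CN\bar u,\qquad |w^+|\le(1-\gamma)|w|+CN\bar u, \tag{14}$$
with $C$ independent of $C'$ and $C_0$ for small $\varepsilon$. Moreover, $N\bar u$ changes by a factor $1+o(1)$ per step.

It follows that (5) holds with error $O(N^2)$. Lemma A.2, with $\chi=A^2$, gives
$$\theta_t=X(\varepsilon t)+O(A),\qquad \Delta\hat x=\varepsilon Y+O(A^3)=\varepsilon Y+o(\varepsilon). \tag{15}$$
Since $Y\ne0$ along the edge part of $X$, the value $(h+W)(\hat x)$ falls by at least $c\varepsilon$ per step. So the iterates after $t_1$ are pairwise at least $c'\varepsilon$ apart. An iterate with $z\ge A$ is also at least $cA$ from every iterate before $t_1$. Thus the separation condition in the definition of a stall holds automatically.

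Split time into *quiet* phases, where $|u|<\varepsilon^6$, and *active* phases, where $|u|\ge\varepsilon^6$. The constants $C_2,C_3,C_4$ below do not depend on $C_0$.

By (14), every quiet phase starts with $z\le C\varepsilon$. During it, $|w|\le\varepsilon^6$ and $z$ increases by $\Theta(\varepsilon)$ per step. Since there is no stall, $z\le A+C\varepsilon n_0\le C_2A$ until the phase ends.

By (14) again, every active phase starts with $z\ge-C\varepsilon$ and $|u|\le2\varepsilon^6$. At that moment $|s|=O(\ell)$, so $\varepsilon E\le C_3A^2$. Lemma A.3 applies during the phase. Equation (8) and Gronwall's inequality give
$$\varepsilon E\le2C_3\exp\big(2T\sup_U|G|\big)A^2 .$$

These bounds also control $z$ from below in each later quiet phase, where $z$ only increases. Step 2 does the same for the first one. So $|z|+|u|\le C_4A$ in all phases. One step changes $|z|+|u|$ by $o(A)$, and (15) keeps $x$ in $U$. With $C_0=2C_4$, the orbit therefore stays confined, and (15) holds up to time $T/\varepsilon$.

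**Step 4: the exceptional set.** We have shown that the probability that $h+W\in\mathcal V$ and the claimed bound fails at $\varepsilon$ is at most $C\varepsilon^{-1}e^{-\ell^2}$. This is integrable near $0$ against $\varepsilon^{-n}d\varepsilon$ for every $n$. By Fubini's theorem, almost surely the set of failing $\varepsilon$ has finite measure for each of these weights. Its intersection with $(0,r)$ therefore has measure $O(r^n)$. ∎

## C Proof of Lemma 6.1

On $M=\{\theta^1\theta^2=m\}\setminus\{0\}$ we have $\lambda=l''|\theta|^2$. So $h=-\lambda/(2l'')$ on $M$, and $\sigma=1/l''$ is constant. On the edge,
$$|\theta|^2=q,\qquad v=(\theta^2,\theta^1)/\sqrt q,\qquad |\nabla_M\lambda|^2=4(l'')^2(q^2-4m^2)/q>0.$$
In particular, the edge points are regular.

Along the normal line, $g(\theta+uv)=l(m+\sqrt q\,u+mu^2/q)$. Its second, third and fourth derivatives at $u=0$ are
$$l''q,\qquad l'''q^{3/2}+6l''m/\sqrt q,\qquad l^{(4)}q^2+12l'''m+12l''m^2/q^2.$$
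The normal space is one-dimensional, so
$$\alpha_g=\frac{q^2\alpha_l}{l''}+24ml'''+\frac{96m^2l''}{q^2},\qquad 3\eta|\nabla_M\lambda|^2=24l''-\frac{96m^2l''}{q^2}.$$
Substituting in Definition 4.1 gives the formula. ∎
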